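\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sol}{\mathbf{S}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\PPA}{\mathbf{PPA}}

\begin{document}
\title{A Short Proof of the Convergence Rate of the\\
Proximal Point Algorithm under R-Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le and Th\'era obtained convergence rates for the Proximal Point Algorithm
($\PPA$) applied to a convex function whose inverse subdifferential is
R-continuous at zero. We derive their whole theorem from one subgradient
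inequality, tested at the previous iterate and at the minimizers. The proof
does not use the nonexpansiveness of the resolvent, the monotonicity of the
step lengths, or any lemma on series. It gives the linear rates for every
step size.
\end{abstract}

{\bf Keywords.} R-continuity, Proximal Point Algorithm, convergence rate,
Lyapunov function

{\bf AMS Subject Classification.} 47H05, 49J53, 65K05, 90C25

\section{Introduction}\label{s1}

Throughout, $\HH$ is a real Hilbert space with closed unit ball $\ball$, and
$\dist(x,C):=\inf_{z\in C}\|x-z\|$. Let $\A:\HH\rightrightarrows\HH$ be
maximally monotone with $\Sol:=\A^{-1}(0)\neq\emptyset$. Given $x_0\in\HH$
and $\gamma>0$, $\PPA$ \cite{Rockafellar} defines $x_{n+1}$ as the unique
solution of
\begin{equation}\label{ppa}
\boxed{\ \frac{x_n-x_{n+1}}{\gamma}\in\A(x_{n+1}).\ }
\end{equation}
We write $s_n:=\|x_{n+1}-x_n\|$ and $d_n:=\dist(x_n,\Sol)$.

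Le and Th\'era \cite{LT} studied this iteration when $\A^{-1}$ is
R-continuous at zero, a notion due to Le \cite{Le}. Their main result
\cite[Theorem 14]{LT} concerns the subdifferential $\A=\partial f$ of a
convex function. It states that $s_n^2=o(1/n)$, bounds $d_n$ and
$f(x_n)-\min f$ through the modulus of R-continuity, and gives linear
convergence when this modulus is $r\mapsto Lr$ and $\gamma>2L$.

We know of two routes to the estimate on $s_n$, and both first require that
$(s_n)$ be nonincreasing. The first route shows that $\sum s_n^2<\infty$, as
in Br\'ezis and Lions \cite{BL}, and applies Olivier's theorem that a
nonincreasing summable sequence is $o(1/n)$; see \cite{CM} for a recent
account. It is the route of \cite{LT}, where Olivier's theorem is obtained
from a differential inequality \cite[Lemmas 12 and 13]{LT}. The textbook
estimate of the terms between $n/2$ and $n$ shortens that step, but the
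lemma and its monotonicity hypothesis are still needed. The second route
proves G\"uler's stronger bound $s_n\le d_0/(n+1)$ \cite{Guler}. The
shortest proof of it that we know uses a Lyapunov function with three terms,
one of which is $n^2s_{n-1}^2$; see \cite[Appendix D.1]{BT} and
\cite[Exercise 8.3]{Chewi}.

Our observation is that the theorem can be proved without comparing any two
step lengths. The classical two-term Lyapunov function
$d_n^2+2\gamma n(f(x_n)-\min f)$ drops by at least $(2n+1)s_n^2$ at step
$n$. Since it converges, its drops tend to zero, and this is already the
required estimate. The monotonicity of $(s_n)$ has a second use in
\cite{LT}: it keeps $s_n/\gamma$ within the radius of R-continuity. We
replace it there by the monotonicity of $(d_n)$, which the same computation
provides.

The inequalities involved are not new. The Lyapunov inequality occurs in
summed form in G\"uler's argument \cite{Guler} (see also
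\cite[Section 3.2]{PS} and \cite[Section 2]{AS}). The contraction argument
for $d_n$ is Luque's \cite{Luque}, following Rockafellar \cite{Rockafellar},
and the one for the values is the usual combination of descent with an error
bound (see, e.g., \cite{LuoTseng}). The contribution of this note is the
shorter deduction.

Section \ref{s2} contains the definition and the identity that we need.
Section \ref{s3} proves both convergence theorems of \cite{LT}, and
Section \ref{s4} concludes.

\section{Mathematical preliminaries}\label{s2}

\begin{definition}[\cite{Le,LT}]
Let $\sigma\in(0,+\infty]$ and let $\rho:\R^+\to\R^+$ be nondecreasing, with
$\rho(r)\to\rho(0)=0$ as $r\to0^+$. The mapping $\A^{-1}$ is R-continuous at
zero, with modulus $\rho$ and radius $\sigma$, if $\Sol\neq\emptyset$ and
$\A^{-1}(y)\subset\Sol+\rho(\|y\|)\ball$ whenever $\|y\|\le\sigma$.
\end{definition}

By (\ref{ppa}), this property gives
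\begin{equation}\label{R}
s_n/\gamma\le\sigma\quad\Longrightarrow\quad d_{n+1}\le\rho(s_n/\gamma).
\end{equation}
Expanding the squared norm of $x_n-z=(x_n-x_{n+1})+(x_{n+1}-z)$ gives, for
every $z\in\HH$,
\begin{equation}\label{id}
2\langle x_n-x_{n+1},\,x_{n+1}-z\rangle=\|x_n-z\|^2-\|x_{n+1}-z\|^2-s_n^2 .
\end{equation}

\section{Convergence Rate of $\PPA$ under R-Continuity}\label{s3}

For completeness we begin with \cite[Theorem 11]{LT}, for which Luque's
argument removes the restriction $\gamma>2L$. The main theorem does not
depend on it.

\begin{theorem}\label{global}
If $\A^{-1}$ is R-continuous at zero with $\rho(r)=Lr$, $L>0$, and
$\sigma=+\infty$, then $d_{n+1}\le L(L^2+\gamma^2)^{-1/2}\,d_n$ for all
$n\ge0$.
\end{theorem}

\begin{proof}
For $z\in\Sol$, the left side of (\ref{id}) is nonnegative because $\A$ is
monotone. Hence $d_{n+1}^2+s_n^2\le d_n^2$, while
$s_n\ge\gamma d_{n+1}/L$ by (\ref{R}).
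\end{proof}

We now come to the main result, \cite[Theorem 14]{LT}.

\begin{theorem}\label{main}
Let $f:\HH\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous,
and let $(\partial f)^{-1}$ be R-continuous at zero with modulus $\rho$ and
radius $\sigma$. Put $f^*:=\min f$. For any $x_0\in\HH$ and $\gamma>0$, the
iterates (\ref{ppa}) with $\A=\partial f$ have the following properties.

\smallskip
\noindent a) $s_n^2=o(1/n)$.

\smallskip
\noindent b) Fix any $n_0$ with $s_{n_0}/\gamma\le\sigma$. For all
$n\ge n_0$,
\[
d_{n+1}\le\rho\Big(\frac{s_n}{\gamma}\Big),\qquad
f(x_{n+1})-f^*\le\frac{s_n}{\gamma}\,d_{n+1}
\le\frac{s_n}{\gamma}\,\rho\Big(\frac{s_n}{\gamma}\Big).
\]
Here $s_n/\gamma=o(1/\sqrt n)$ by a), so these bounds tend to zero.

\smallskip
\noindent c) If $\rho(r)=Lr$ with $L>0$, then for all $n\ge n_0$,
\[
d_{n+1}\le\frac{L}{\sqrt{L^2+\gamma^2}}\;d_n,\qquad
f(x_{n+1})-f^*\le\frac{L}{L+\gamma}\,\big(f(x_n)-f^*\big).
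\]
\end{theorem}

\begin{proof}
Let $e_n:=2\gamma(f(x_n)-f^*)\ge0$. It is finite for $n\ge1$, since then
$\partial f(x_n)\neq\emptyset$. The inclusion (\ref{ppa}) says that
\begin{equation}\label{sub}
2\gamma\big(f(x_{n+1})-f(z)\big)\le2\langle x_n-x_{n+1},\,x_{n+1}-z\rangle
\qquad\text{for all }z\in\HH.
\end{equation}
Take first $z=x_n$. Then take $z\in\Sol$, use (\ref{id}) and
$\|x_{n+1}-z\|\ge d_{n+1}$, and pass to the infimum over $z$. We obtain,
respectively,
\begin{align}
2s_n^2&\le e_n-e_{n+1},\label{E}\\
s_n^2+e_{n+1}&\le d_n^2-d_{n+1}^2.\label{D}
\end{align}

\noindent a) For $n\ge1$, adding $n$ times (\ref{E}) to (\ref{D}) gives
\[
\boxed{\ (2n+1)s_n^2\le W_n-W_{n+1},\qquad W_n:=d_n^2+ne_n.\ }
\]
Thus $(W_n)$ is nonnegative and nonincreasing. It therefore converges, and
$W_n-W_{n+1}\to0$.

\smallskip
\noindent b) If $s_n/\gamma\le\sigma$, the first bound is (\ref{R}).
Otherwise, since $(d_n)$ is nonincreasing by (\ref{D}), we apply (\ref{R})
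at $n_0$ and get
$d_{n+1}\le d_{n_0+1}\le\rho(\sigma)\le\rho(s_n/\gamma)$.
For the values, the Cauchy--Schwarz inequality in (\ref{sub}), followed by
the infimum over $z\in\Sol$, gives
\begin{equation}\label{V}
e_{n+1}\le2s_nd_{n+1}.
\end{equation}

\noindent c) By b), $d_{n+1}\le Ls_n/\gamma$. Inserting this in (\ref{D})
and in (\ref{V}), and then using (\ref{E}), we find
\[
\Big(1+\frac{\gamma^2}{L^2}\Big)d_{n+1}^2\le d_n^2,\qquad
e_{n+1}\le\frac{2L}{\gamma}s_n^2\le\frac{L}{\gamma}(e_n-e_{n+1}).
\]
These rearrange to the two claimed inequalities.
\end{proof}

\begin{remark}
The condition $\Sol\neq\emptyset$ is a standing assumption in
\cite[Section 4]{LT}, and it implies the hypothesis $\inf f>-\infty$ made
there. Part c) is proved in \cite{LT} for $\gamma>2L$, with the larger
factor $2L/\gamma$ for the distances.

Part b) is printed in \cite{LT} for $x_n$, $n\ge n_0$, but is proved there,
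as here, for $x_{n+1}$. The shift is necessary. For $f=|\cdot|$ on $\R$ one
may take $\sigma=1/2$ and $\rho\equiv0$. With $\gamma=1$ and $x_0=3/2$ we
get $x_1=1/2$ and $x_2=0$, so $n_0=1$ is admissible although $d_1>0$.
\end{remark}

The next example shows that the intermediate results of the two earlier
routes are not concealed in the inequalities we used.

\begin{example}
Consider the numerical sequences, indexed from $n=0$ and continued by zeros,
\[
(s_n)=(6,6,8,0,\dots),\qquad (d_n)=(23,17,11,0,\dots),\qquad
(e_n)=(272,200,128,0,\dots).
\]
They satisfy (\ref{E}), (\ref{D}) and (\ref{V}), yet $s_2>s_1$ and
$s_2>d_0/3$. Hence these three inequalities, which are all that the proof
draws from convexity, imply neither the monotonicity of $(s_n)$ nor
G\"uler's bound.
\end{example}

\section{Conclusions}\label{s4}

The theorem of Le and Th\'era follows from the subgradient inequality at the
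new iterate and the convergence of a bounded monotone sequence. Comparing
consecutive step lengths remains useful for other purposes, such as
G\"uler's sharper bound, but this theorem does not need it. The proof
applies unchanged to any method whose iterates satisfy (\ref{R}), (\ref{E}),
(\ref{D}) and (\ref{V}), whether or not its steps decrease.

\end{document}
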